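# A Square-Root Law for the Time Cost of Denial-of-Service in Self-triggered Ternary Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a Denial-of-Service (DoS) attack can delay the self-triggered ternary consensus protocol of Senejohnny, Tesi and De Persis over a shared medium. Fix a connected undirected graph, the sensitivity of the protocol, and bounds on DoS frequency and duration that satisfy their Persistency-of-Communication condition. As the range $R$ of the initial states grows, the worst-case consensus time is $R/2+(\Gamma+o(1))\sqrt R$. The first term is the minimum time under perfect communication, and it does not depend on the duty cycle of the attack. The constant $\Gamma$ is given by a singular Laplace equation on the graph and vanishes only for complete graphs. Earlier bounds were quadratic in $R$. More generally, in passive relay networks with bounded output rates, the attacked trajectory stays within $O(1+\sqrt t)$ of the one obtained with continuous communication. For such networks without drift, one extra timer per loop reduces both this deviation and the delay to constants.

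## I. Introduction

Cyber-physical systems that coordinate over wireless links are exposed to Denial-of-Service (DoS), that is, to attacks that block the exchange of data. A common model, due to De Persis and Tesi [1], restricts only the average frequency and duration of the attack. Senejohnny, Tesi and De Persis [2] brought this model to distributed systems. They took the self-triggered ternary protocol of [3], let each agent stop whenever it fails to communicate, and proved finite-time practical consensus under a *Persistency-of-Communication* (PoC) condition. They left open how long consensus takes, and how large the gap is between the times with and without DoS.

The available answers are far apart. Let $R$ be the range of the initial states. With continuous communication, sign feedback reaches consensus at time $R/2$, which is optimal for agents of unit speed [4]. For the self-triggered protocol, the bound in [3] is quadratic in $R$ even without attacks. For an edge-based variant under link-wise DoS, [5] gives a quadratic bound in which the length of the outages multiplies the leading term. Randomized transmissions [6] remove the frequency restriction against attackers that cannot anticipate them, but that result concerns whether consensus occurs. A natural guess is that the network loses the same fraction of its speed as the attacker takes of its time. In the simulation of [2], a duty cycle of 55% almost doubles the consensus time.

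We show that this guess fails for large $R$. All the results below assume the PoC condition, and the asymptotic ones keep the network, its sensitivity and the DoS parameters fixed.

1. For passive relay networks with bounded output rates, the attacked trajectory stays within $O(1+\sqrt t)$ of the trajectory with continuous communication, uniformly in the initial condition (Theorem 2). Without drift, the two convergence times agree to first order (Theorem 3). This covers the protocols of both [2] and [5].
2. For the protocol of [2], the worst-case consensus time is $R/2+(\Gamma+o(1))\sqrt R$, with $\Gamma$ identified on every connected undirected graph. We also determine, to the same order, how far the attacker can shift the consensus value (Theorem 4).
3. On non-complete graphs, a delay of order $\sqrt R$ is unavoidable for deterministic protocols whose agents stop after a failure and never move beyond the values they have sampled (Theorem 5). If the last control is instead kept for a state-dependent time, the delay is bounded in every network of our class without drift (Theorem 6).

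The reason is a feedback hidden in self-triggering. An agent that has been stopped falls behind its neighbors. It then measures a larger disagreement, samples less often, and gives the attacker fewer occasions to stop it. A lag $\ell$ therefore grows at a rate proportional to $1/\ell$.

Several tools come from earlier work. Sign preservation between samples is from [3]. Comparing trajectories through monotonicity is classical for subgradient flows [7]. The equation that defines $\Gamma$ is a discrete version of the singular Dirichlet problem of [8]. We also use a hitting-time potential from [9] and a sensitivity theorem from [10]. The choice between zeroing and holding an input after a loss was studied for linear systems in [11].

Section II describes the networks and the attacks. Section III states and proves the results. Section IV contains an example and Section V concludes.

*Notation.* For a symmetric positive semidefinite matrix $Q$, let $|z|_Q=(z^\top Qz)^{1/2}$. The set $\operatorname{Sign}(z)$ is $\{\operatorname{sign}z\}$ for $z\ne0$ and $[-1,1]$ for $z=0$. The quantizer $\operatorname{sign}_\varepsilon(z)$ equals $\operatorname{sign}z$ if $|z|\ge\varepsilon$ and $0$ otherwise. The range of a vector is $\max_ix_i-\min_ix_i$, and its midrange is $(\max_ix_i+\min_ix_i)/2$.

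## II. Problem Formulation

### A. Distributed Control System

We consider a network with state $x\in\mathbb R^n$ and $m$ scalar control loops,
$$
\dot x=f(t,x)+\sum_{k=1}^m b_ku_k,\qquad y_k=-b_k^\top Qx, \tag{1}
$$
where $Q$ is symmetric positive semidefinite.

**Assumption 1 (Passivity and output rates).** The drift satisfies $(x-x')^\top Q\,(f(t,x)-f(t,x'))\le0$ for all $t,x,x'$. The closed-loop solution exists for all $t\ge0$ and satisfies $|\dot y_k|\le v_k$ for known constants $v_k>0$.

When $f=0$, any positive $v_k\ge\sum_l|b_k^\top Qb_l|$ will do. Bounded exogenous velocities $f(t)$ are also allowed, with larger $v_k$.

Fix a sensitivity $\varepsilon>0$ and let $\Delta_k=\varepsilon/(2v_k)$. Each loop first attempts to sample $y_k$ at time $0$. After an attempt at time $t$, it chooses its control and the time $t^{\rm next}$ of its next attempt as
$$
\begin{array}{lll}
u_k=\operatorname{sign}_\varepsilon(y_k(t)), & t^{\rm next}=t+\dfrac{\max\{|y_k(t)|,\varepsilon\}}{2v_k} & \text{on success},\\[2mm]
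u_k=0, & t^{\rm next}=t+\Delta_k & \text{on failure}.
\end{array} \tag{2}
$$
Controls are right-continuous and constant between attempts.

Let $G=(I,E)$ be a connected undirected graph with $n\ge2$ nodes, Laplacian $L$, neighbor sets $\mathcal N_i$ and degrees $d_i$. Two instances of (1)–(2) with $f=0$ are of main interest.

- The *node-based protocol* of [2] has one loop per node, with $\dot x_i=u_i$, $Q=L$, $y_i=\sum_{j\in\mathcal N_i}(x_j-x_i)$ and $v_i=2d_i$.
- The *edge-based protocol* of [5] has one loop per edge. Here $Q$ is the identity, the $b_k$ are the columns of the incidence matrix, $y_{ij}=x_j-x_i$ and $v_{ij}=d_i+d_j$.

Our benchmark is continuous communication. An *ideal solution* $\bar x$ is a solution of (1) with measurable controls satisfying
$$
\bar u_k(t)\in\operatorname{Sign}(\bar y_k(t))\quad\text{for almost every }t. \tag{3}
$$
Since $\operatorname{Sign}$ is monotone, the $Q$-distance between two ideal solutions never increases.

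For $f=0$, ideal solutions exist globally, and we let $\bar T(x)$ be the time at which $\bar y$ reaches zero from the initial state $x$. The *consensus time* of (1)–(2) is $T=\inf\{t\ge0:u=0\text{ on }[t,\infty)\}$, and the target set is
$$
\mathcal E=\{x:|y_k|<\varepsilon\text{ for all }k\}. \tag{4}
$$
The first entrance time into $\mathcal E$, used in [3], differs from $T$ by at most a constant; see (17) below.

**Theorem 1** [4]. *For the node-based network, $\bar T(x)$ is half the range of $x$.*

### B. Denial-of-Service

Each loop communicates over one medium, and several loops may use the same medium. In the *shared* case of [2], all loops do. In [5], each link has its own.

On a given medium, the DoS signal is a union of disjoint intervals $\{h_j\}\cup[h_j,h_j+\tau_j)$ with $\tau_j\ge0$. An attempt fails exactly when it falls in this set. Let $\Xi(\tau,t)$ be the part of the set in $[\tau,t]$, and let $n(\tau,t)$ be the number of the $h_j$ in $[\tau,t]$. The following constants are fixed and finite, and may depend on the medium.

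**Assumption 2 (DoS frequency).** With $\eta\ge1$ and $\tau_f>0$,
$$
n(\tau,t)\le\eta+\frac{t-\tau}{\tau_f}\qquad\text{for all }t\ge\tau\ge0. \tag{5}
$$

**Assumption 3 (DoS duration).** With $\kappa\ge0$ and $\tau_d>1$,
$$
|\Xi(\tau,t)|\le\kappa+\frac{t-\tau}{\tau_d}\qquad\text{for all }t\ge\tau\ge0. \tag{6}
$$

Signals satisfying (5) and (6) are called *admissible*. We assume throughout the PoC condition of [2], [5]:
$$
\phi_k:=\frac1{\tau_d}+\frac{\Delta_k}{\tau_f}<1\qquad\text{for every loop }k. \tag{7}
$$

Let $N_k$ be the largest number of consecutive attempts, spaced $\Delta_k$ apart, that an admissible signal on the medium of loop $k$ can block. Set $\Phi_k=N_k\Delta_k$ and $\Phi=\max_k\Phi_k$. The upper bound below is essentially the PoC estimate of [2], [5].

**Proposition 1 (Longest outage).**
$$
\max\Big\{\Delta_k,\frac{\kappa}{1-1/\tau_d}\Big\}\le\Phi_k\le\Delta_k+\frac{\kappa+\eta\Delta_k}{1-\phi_k}. \tag{8}
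$$

The time axis of loop $k$ thus splits into *cycles*. A cycle begins with a *stall*, of length between $0$ and $\Phi_k$, which ends at the first successful attempt. It continues with a *hold*, which lasts until the next attempt. The hold is *active* if $u_k\neq0$ and *idle* otherwise.

### C. Discussion

Below, $C$ denotes constants that depend on the network, on $\varepsilon$ and on the DoS parameters. They never depend on the initial condition or on the particular attack.

For $f=0$, the limit of large initial conditions has an equivalent reading. Multiplying $x$, $t$, $\varepsilon$, $\kappa$ and $\tau_f$ by a common factor maps solutions to solutions, and leaves $\phi_k$ and the duty cycle unchanged. We may therefore fix the initial condition and let sampling and jamming become fast. This is the situation of vehicles that travel for minutes while packets and jamming bursts last fractions of a second.

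## III. Main Results

### A. The Time Cost of DoS

We first compare the attacked trajectory with the ideal one. All proofs are collected in Section III-C.

**Theorem 2 (Trajectories).** *Let Assumptions 1–3 and (7) hold, and let $x$ solve (1)–(2). Let $t_0\ge0$, and let $\bar x$ be an ideal solution with $\bar x(t_0)=x(t_0)$. Then, for all $t\ge t_0$,*
$$
|x(t)-\bar x(t)|_Q\le\sqrt{\alpha\,(t-t_0)}+\beta, \tag{9}
$$
*where $\alpha=\sum_kv_k(4\Phi_k+5\Delta_k)$ and $\beta=8\sum_k\Phi_k|b_k|_Q$.*

The two solutions in (9) are evaluated at the same time. There is no rescaling by the duty cycle.

**Theorem 3 (Consensus time).** *Under the same hypotheses, let $f=0$ and $\bar T=\bar T(x(0))$. Then $\bar T\le C\|y(0)\|_1$, the time $T$ is finite, $x(T)\in\mathcal E$, and*
$$
|T-\bar T|\le C\big(1+\sqrt{\bar T}\big). \tag{10}
$$
*For the node-based protocol, if $x(0)$ has range $R$ and midrange $x_{\rm mid}$, then*
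$$
|T-R/2|+\max_i|x_i(T)-x_{\rm mid}|\le C(1+\sqrt R). \tag{11}
$$

No controller with $|u_i|\le1$ reaches $\mathcal E$ before time $R/2-C$. The protocol of [2] is therefore time-optimal to first order under every admissible attack. Estimate (11) also establishes the closeness to the midrange that [2] observed numerically.

We now identify the second-order term. Write $(\mathcal Lz)_i=(Lz)_i/d_i$. For a nonempty proper subset $A\subset I$, define its interior as $A^\circ=\{i\in A:\mathcal N_i\subset A\}$, and consider the equation
$$
W_i>0,\quad W_i\,(\mathcal LW)_i=\Phi_i\quad(i\in A^\circ),\qquad W_i=0\quad(i\notin A^\circ). \tag{12}
$$
Denote its solution by $W^A$, let $\omega(A)=\max_iW^A_i$, and set
$$
\Gamma=\max_A\big(\omega(A)+\omega(I\setminus A)\big),\qquad\Gamma_0=\max_A\omega(A). \tag{13}
$$

These constants are comparable to a hitting time. Let a simple random walk on $G$ pay $\Phi_i$ for each step it takes from node $i$. Let $\Lambda$ be the largest expected payment before it enters $\{z\}\cup\mathcal N_z$, over all nodes $z$ and all starting nodes.

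**Proposition 2.** *Equation (12) has a unique solution, and $\omega(A)$ is nondecreasing in $A$. Moreover, $\Lambda\le\Gamma_0^2\le2\Lambda$ and $\Gamma_0\le\Gamma\le2\Gamma_0$. In particular, $\Gamma=0$ if and only if $G$ is complete.*

The main result of the paper is the following.

**Theorem 4 (Square-root law).** *Consider the node-based protocol over a shared medium, with $G$, $\varepsilon$ and the DoS parameters fixed and satisfying (7). As $R\to\infty$,*
$$
\begin{aligned}
\sup T&=\frac R2+(\Gamma+o(1))\sqrt R,\\
\sup\max_i|x_i(T)-x_{\rm mid}|&=(\Gamma_0+o(1))\sqrt R,
\end{aligned} \tag{14}
$$
*where the suprema are over all initial conditions of range $R$ and all admissible DoS signals.*

**Remark 1.** Frequency and duration enter (14) only through the longest outages $\Phi_i$. The attacks that approach the suprema need only $O(\sqrt R)$ bursts of bounded length, so their duty cycle tends to zero. To this order, sustained jamming achieves nothing more.

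The duty cycle does matter when $R$ is small relative to the size of the graph. The next bound is not asymptotic. Let $\Delta_*=\max_i\Delta_i$ and $\phi=\max_i\phi_i$. Let $H(i,j)$ be the expected number of steps of the simple random walk from $i$ to $j$, and let $H_{\max}$ be its maximum.

**Proposition 3.** *For the node-based protocol over a shared medium, under Assumptions 2–3 and (7), the range of $x(t)$ is at most $12\Delta_*H_{\max}$ for all*
$$
t\ge\frac{R/2+\kappa+\eta\Delta_*}{1-\phi}.
$$

**Remark 2.** Suppose that every control is reset to zero within a time $\lambda$ of the last success, as in [6]. A periodic attack with period $p$ and bursts of length $\tau>\lambda$ then freezes all agents for a fraction $(\tau-\lambda)/p$ of the time. The delay is then linear in $R$.

The same slowdown affects the protocol of [2] on a long path with equally spaced initial states. Since $u_iy_i>0$ whenever $u_i\ne0$, the largest difference between neighbors on a path never increases. Active holds thus last at most $R/(4(n-1))$, which tends to zero as $n\to\infty$ with $R$ fixed. This is why Theorems 3 and 4 fix the graph.

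### B. Modified Consensus Protocol

The square root cannot be removed by retuning the sampling rule.

**Theorem 5 (Cost of stopping).** *Let $G$ be non-complete, let the medium be shared, and let $\dot x_i=u_i$ with $|u_i|\le1$. Consider any deterministic causal protocol such that:*

*(i) the attempts of each node are at least $\Delta>0$ apart, and after a failure the node rests until its next attempt;*

*(ii) each $x_i(t)$ lies in the convex hull of $x_i(0)$ and the neighbor states sampled in the successful attempts of node $i$ up to time $t$.*

*Fix $\delta>0$. For all large $R$, there are an initial condition of range $R$ and an admissible attack for which the range exceeds $\delta$ until time $R/2+\sqrt{\Delta R/8}-O(1)$.*

The protocol of [2] has both properties. We give up (i). A sample taken at time $\hat t$ certifies the sign of $y_k$ for a time $|y_k(\hat t)|/v_k$, and rule (2) uses only half of that time. The other half can absorb an outage.

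> **Extended hold.** Choose attempt times, and act on successes, as in (2). After a failure, keep the current control until the next success or until time $\hat t+|y_k(\hat t)|/v_k$, whichever comes first, where $\hat t$ is the last success. In the second case, set $u_k=0$ at that time. Before the first success, $u_k=0$.

This rule needs one more timer per loop and no knowledge of the DoS parameters. Without attacks it coincides with (2).

**Theorem 6 (Bounded delay).** *Let $f=0$, and let Assumptions 1–3 and (7) hold. With the extended hold, $T$ is finite and $x(T)\in\mathcal E$. If $\bar x$ is an ideal solution from $x(0)$, then*
$$
\sup_{t\ge0}|x(t)-\bar x(t)|_Q\le C,\qquad|T-\bar T(x(0))|\le C.
$$
*For the node-based network, $T\le R/2+C$ and $|x_i(T)-x_{\rm mid}|\le C$ for all $i$.*

### C. Convergence Analysis

Let a hold of loop $k$ start at time $\hat t$. Since $|\dot y_k|\le v_k$, rule (2) gives
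$$
\begin{aligned}
u_ky_k(t)&\ge\varepsilon/2&&\text{if the hold is active},\\
|y_k(t)|&\le\varepsilon+v_k(t-\hat t)\le3\varepsilon/2&&\text{if it is idle}.
\end{aligned} \tag{15}
$$

For the node-based protocol, write $a_i=y_i/d_i=-(\mathcal Lx)_i$. An active hold lasts $|a_i(\hat t)|/4$, and (15) implies the following property.

**(P)** If $a_i(t)<-6\Delta_i$, then node $i$ is stalled or has $u_i=-1$. If $a_i(t)>6\Delta_i$, then it is stalled or has $u_i=1$.

*Proof of Proposition 1.* A single interval of length $\kappa/(1-1/\tau_d)$ is admissible, which gives the lower bound.

Suppose that $N$ consecutive attempts are blocked. Each of the $N-1$ gaps between them, taken with its right endpoint, is either entirely under DoS or contains some $h_j$. By (5) and (6),
$$
(N-1)\Delta_k\le\kappa+\eta\Delta_k+\phi_k(N-1)\Delta_k,
$$
which gives the upper bound. ∎

*Proof of Theorem 2.* Let $e=x-\bar x$, and let $\bar e$ be the maximum of $|e|_Q$ on $[t_0,t]$. By Assumption 1,
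$$
\frac{d}{dt}\frac{|e|_Q^2}{2}\le\sum_kq_k,\qquad q_k:=-(y_k-\bar y_k)(u_k-\bar u_k).
$$
On an active hold, $u_k\in\operatorname{Sign}(y_k)$ by (15), so $q_k\le0$. At all other times $u_k=0$. Since $\bar y_k\bar u_k\ge0$, we then have
$$
q_k=(y_k-\bar y_k)\bar u_k\le\min\{|y_k|,\ |b_k|_Q\,\bar e\}.
$$

Consider a complete cycle with a stall of length $\sigma\le\Phi_k$ and a hold of length $\lambda$. At the end of the stall, $|y_k|\le2v_k\lambda$ by (2). The integral of $|y_k|$ over the stall is therefore at most
$$
2v_k\lambda\sigma+v_k\sigma^2/2\le2v_k\Phi_k(\lambda+\sigma).
$$
If the hold is idle, then $\lambda=\Delta_k$, and the integral over it is at most $\varepsilon\Delta_k+v_k\Delta_k^2/2=\frac52v_k\Delta_k\lambda$. Thus the integral of $q_k$ over the cycle is at most $v_k(2\Phi_k+\frac52\Delta_k)$ times the length of the cycle.

Now integrate from $t_0$ to a time at which $\bar e$ is attained. For each loop, at most two cycles are cut by the endpoints. In each of them $u_k=0$ for a time at most $\Phi_k+\Delta_k\le2\Phi_k$, so together they contribute at most $4\Phi_k|b_k|_Q\,\bar e$. We obtain $\bar e^2\le\alpha(t-t_0)+\beta\bar e$, which implies (9). ∎

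*Proof of Theorem 3.* Let $M=Q^{1/2}[b_1\cdots b_m]$, and let $D(x)$ be the Euclidean norm of the projection of $Q^{1/2}x$ onto the column space of $M$. Then $|D(x)-D(x')|\le|x-x'|_Q$. The seminorms $D$ and $\|y\|_1$ have the same kernel, so $c_1D\le\|y\|_1\le c_2D$ for some $c_1,c_2>0$. For any control,
$$
\frac d{dt}\frac{D^2}2=-\sum_ku_ky_k. \tag{16}
$$
Along ideal solutions the right side is $-\|y\|_1$. Hence $D(x)/c_2\le\bar T(x)\le D(x)/c_1$.

We first derive a crude bound of the kind given in [3], [5]: for every $t_0$,
$$
T\le t_0+C\big(1+D(x(t_0))^2\big). \tag{17}
$$
By (15) and (16), the time spent in active holds after $t_0$, summed over the loops, is at most $D(x(t_0))^2/\varepsilon$. Each hold lasts at least $\Delta_k$, so at most $CD(x(t_0))^2$ active holds start after $t_0$. If $u=0$ on an interval longer than $2\Phi$, then every loop samples successfully in it and finds $|y_k|<\varepsilon$. In that case $x\in\mathcal E$ and $u=0$ forever. This proves (17) and $x(T)\in\mathcal E$.

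Next, fix $t_0$ and define $S_j=\bar T(x(t_j))$ and $t_{j+1}=t_j+S_j$. Theorem 2, applied from $t_j$, gives
$$
S_{j+1}\le D(x(t_{j+1}))/c_1\le(\sqrt{\alpha S_j}+\beta)/c_1.
$$
There is a constant $S_*$ such that the last expression is at most $S_j/2$ whenever $S_j>S_*$. Let $J\ge1$ be the first index with $S_J\le S_*$. Then $t_J\le t_0+S_0+2S_1$ and $D(x(t_J))\le c_2S_*$. Applying (17) at $t_J$ yields
$$
T\le t_0+S_0+C(1+\sqrt{S_0}). \tag{18}
$$
With $t_0=0$ this is one half of (10).

If $T<\bar T$, then $x(T)\in\mathcal E$ and Theorem 2 give
$$
\bar T-T\le D(\bar x(T))/c_1\le C(1+\sqrt{\bar T}),
$$
which is the other half.

For the node-based protocol, let $t_0\le T$, and let $x(t_0)$ have range $R_0$. Then $S_0=R_0/2$ by Theorem 1. The two extreme nodes move at speed at most one and end within $C$ of each other. Hence $T-t_0\ge R_0/2-C$, and every final state is within $T-t_0-R_0/2+C$ of the midrange of $x(t_0)$. Together with (18), this proves (11), and also its analogue from any time $t_0\le T$. ∎

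*Proof of Proposition 2.* We may assume $A^\circ\neq\emptyset$. The form $W^\top LW$ is positive definite on vectors that vanish outside $A^\circ$. Therefore
$$
\sum_{i\in A^\circ}d_i\Phi_i\log W_i-\tfrac12W^\top LW
$$
attains a maximum among such vectors that are positive on $A^\circ$. The maximizer solves (12).

Suppose that $W'\ge0$ satisfies $W'_i(\mathcal LW')_i\ge\Phi_i$ on $A^\circ$. We claim that $W\le W'$ for every solution $W$ of (12). Otherwise $W-W'$ has a positive maximum at some $i\in A^\circ$, where
$$
0\le(\mathcal L(W-W'))_i\le\Phi_i/W_i-\Phi_i/W'_i<0.
$$
This comparison gives uniqueness and monotonicity in $A$.

Let $\chi$ solve $(\mathcal L\chi)_i=\Phi_i$ on $A^\circ$ and vanish elsewhere. Then $\chi_i$ is the expected payment of the walk from $i$ before it leaves $A^\circ$. The vector $W'=\sqrt{2\chi}$ satisfies $W'_i(W'_i-W'_j)\ge\chi_i-\chi_j$, so the comparison gives $W^A\le\sqrt{2\chi}$. On the other hand, $(\mathcal LW^A)_i\ge\Phi_i/\omega(A)$ on $A^\circ$, so the maximum principle gives $W^A\ge\chi/\omega(A)$. Thus
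$$
\max_i\chi_i\le\omega(A)^2\le2\max_i\chi_i.
$$
The maximal sets are $A=I\setminus\{z\}$, for which $A^\circ=I\setminus(\{z\}\cup\mathcal N_z)$. The remaining claims follow. ∎

*Proof of Theorem 4.* Fix $\theta\in(0,1)$. For a large parameter $r$, put
$$
s=r^{3/4},\qquad t_1=r-s,\qquad\rho(t)=\sqrt{8(t+\theta r)}.
$$
Then $\dot\rho=4/\rho$, and $\rho$ is of order $\sqrt r$ on $[0,2r]$. Asymptotic estimates refer to $r\to\infty$ with $\theta$ fixed, and they are uniform in the initial condition and the attack.

**Step 1: the motion after $t_1$.** Suppose that $\max_ix_i(t_1)=s+\ell^+$ and $\min_ix_i(t_1)=-s-\ell^-$, with $\ell^\pm=O(\sqrt r)$. Then $t_1<T$, and the analogue of (11) from time $t_1$ gives
$$
T=r+\frac{\ell^++\ell^-}2+O(r^{3/8}),\qquad x_i(T)=\frac{\ell^+-\ell^-}2+O(r^{3/8}). \tag{19}
$$

**Step 2: upper bounds.** Let $r=R/2$, and translate the states so that $x_{\rm mid}=0$. Put $A=\{i:x_i(t_1)\ge0\}$ and $B=I\setminus A$. By the speed limit, $\ell^\pm\ge0$, so both sets are nonempty.

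Define the lag $\ell_i(t)=x_i(t)-(r-t)$. It is nondecreasing, it is constant while $u_i=-1$, and it grows at unit rate during stalls. Also $a=-\mathcal L\ell$ and $\ell_i(0)\le0$. Define a barrier by
$$
w_i(t)=\rho(t)(W^A_i+\theta)\quad(i\in A),\qquad w_i(t)=-s\quad(i\in B),
$$
and let $g=\mathcal Lw$. For $i\in B$ and $t\le t_1$, we have $\ell_i(t)\le\ell_i(t_1)\le w_i$.

For large $r$, all $i\in A$ and all $t\le t_1$,
$$
g_i(t)>8\Phi,\qquad w_i\Big(t+\frac{g_i(t)-2\Phi}4\Big)\ge w_i(t)+\Phi_i. \tag{20}
$$
To see this, note that $g_i=\rho\,\Phi_i/W^A_i$ if $i\in A^\circ$. If $i\in A\setminus A^\circ$, then $i$ has a neighbor in $B$, and $g_i$ is positive and of order $s$. In both cases $g_i\to\infty$ and $g_i=o(r)$. The increment of $w_i$ in (20) is therefore
$$
(1+o(1))(W^A_i+\theta)\,g_i/\rho.
$$
It tends to $\Phi_i(1+\theta/W^A_i)$ in the first case and to infinity in the second.

We claim that $\ell_i<w_i+2\Phi$ on $[0,t_1]$ for all $i$. Otherwise, let $t^*$ be the first time of equality, attained at some $i\in A$. Let $t'<t^*$ be the last earlier time with $\ell_i=w_i$. On $[t',t^*]$ we have $\ell_i\ge w_i$ and $\ell_j\le w_j+2\Phi$ for all $j$, so
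$$
a_i\le2\Phi-g_i<-6\Phi\le-6\Delta_i.
$$
By (P), node $i$ is stalled or moves down throughout this interval.

Suppose that the interval meets $q$ stalls of node $i$, counting those of length zero. Then $\ell_i$ grows by at most $q\Phi_i$, and in particular $q\ge1$. Between these stalls lie $q-1$ complete holds. One that starts at time $t$ lasts at least $(g_i(t)-2\Phi)/4$, so by (20) the barrier $w_i$ grows by at least $\Phi_i$ during it. Hence $\ell_i(t^*)-w_i(t^*)\le\Phi_i$, a contradiction.

The claim gives $\ell^+\le\rho(r)(\omega(A)+\theta)+2\Phi$. The same argument for $-x$, with $A$ and $B$ exchanged, gives $\ell^-\le\rho(r)(\omega(B)+\theta)+2\Phi$. Since $\rho(r)=2\sqrt{(1+\theta)R}$ and $\ell^\pm\ge0$, the upper bounds in (14) follow from (19) by letting $\theta\to0$.

**Step 3: construction of an attack.** Fix a partition of $I$ into nonempty sets $A$ and $B$, and let $U=A^\circ\cup B^\circ$. We may assume $U\ne\emptyset$, since $T\ge R/2-C$ always holds. The vector $W=W^A+W^B$ satisfies $W_i(\mathcal LW)_i=\Phi_i$ on $U$.

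Choose a vector $Z$ within $\theta$ of $W$, positive on $U$ and zero elsewhere, such that $\gamma=\mathcal LZ$ satisfies
$$
0<Z_i\gamma_i<\Phi_i,\qquad\gamma_i/\gamma_j\notin\mathbb Q\qquad(i,j\in U,\ j\ne i). \tag{21}
$$
This is possible. The inequalities are open conditions that hold at $cW$ for $0<c<1$, and the linear map $Z|_U\mapsto\gamma|_U$ is invertible. The irrational ratios will prevent different nodes from sampling together too often.

Let $\varsigma_i=1$ on $A$ and $\varsigma_i=-1$ on $B$. Start from $x_i(0)=\varsigma_i(r+\rho(0)Z_i)$, and now define
$$
\ell_i(t)=\varsigma_ix_i(t)-(r-t),\qquad e_i(t)=\ell_i(t)-\rho(t)Z_i.
$$
Thus $e(0)=0$.

For each $i\in U$, take an admissible signal that blocks $N_i$ consecutive attempts, and delete the intervals that contain none of them. A *burst for $i$ at time $t$* is the translate of this finite pattern whose first blocked attempt is at $t$. It lies in $[t-K_0,t+K_0]$ for a constant $K_0$.

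For a large enough constant $K>2K_0+\Phi$, any union of bursts at times more than $K$ apart is admissible. Indeed, (5) and (6) hold on windows that meet one burst. A window that meets $q\ge2$ bursts has length at least $q(K-2K_0)/2$, while its number of transitions and its DoS duration are at most $q$ times a constant independent of $K$.

The attacker acts as follows. When a node $i\in U$ starts a hold longer than $K$, both its end time $t$ and the value $e_i(t)$ are already determined. The attacker schedules a burst for $i$ at $t$ if $e_i(t)<0$ and no burst has been scheduled within $K$ of $t$. This rule defines an admissible signal.

**Step 4: the lags follow $\rho Z$.** We show that, for large $r$,
$$
|e_i(t)|<r^{1/3}\qquad(i\in I,\ 0\le t\le t_1). \tag{22}
$$
Suppose that (22) first fails at time $t^*\le t_1$. Since $|\dot e_i|\le3$, we have $e=O(r^{1/3})$ on $[0,t^*+K]$. On this interval,
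$$
\varsigma_ia_i=-\rho\gamma_i+O(r^{1/3})\quad(i\in U),\qquad\varsigma_ia_i\le-s/n\quad(i\notin U).
$$
The second estimate holds because a node outside $U$ has a neighbor on the other side of the partition, and all lags are $O(\sqrt r)$. Consequently, every hold that starts in this interval is longer than $K$ and has $u_i=-\varsigma_i$. The lags change only during stalls.

A node $i\notin U$ has $O(r/s)$ cycles up to $t^*$, so $e_i=O(r^{1/4})$.

For $i\in U$, a cycle that starts at time $t$ has length $\rho(t)\gamma_i/4+O(r^{1/3})$. If its stall has length $\sigma$, then $e_i$ changes over the cycle by
$$
\sigma-Z_i\gamma_i+o(1).
$$
By (21), this is at most $\Phi$ in absolute value for large $r$.

Call a cycle of $i$ *isolated* if it is not the first one, and no other node of $U$ starts a cycle within $K$ of its start. In an isolated cycle, $\sigma=\Phi_i$ if $e_i<0$ at the start, and $\sigma=0$ otherwise. By (21), there is a constant $\mu>0$ such that $e_i$ increases by at least $\mu$ in the first case and decreases by at least $\mu$ in the second.

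Fix an integer $\nu$ with $(\nu-n)\mu\ge n\Phi$. Among any $\nu$ consecutive cycles of $i$ that start in $[0,t^*]$, at most $n$ are not isolated. Otherwise two of their starts, $p$ cycles apart with $1\le p<\nu$, would both be within $K$ of cycle starts of the same node $j\in U\setminus\{i\}$. Let those starts of $j$ be $q$ cycles apart. The elapsed time is $O(\sqrt r)$, so $q=O(1)$ and $\rho$ changes by $O(1)$. Comparing the two expressions for the elapsed time gives
$$
p\gamma_i=q\gamma_j+O(r^{-1/6}).
$$
Since $p$ and $q$ are bounded, this contradicts (21) for large $r$.

Now list the values of $e_i$ at its cycle starts up to $t^*$, and split the list into maximal runs of negative or of nonnegative values. Each run begins with $|e_i|\le\Phi$. By the choice of $\nu$, any $\nu$ consecutive steps within a run do not increase $|e_i|$. Hence $|e_i|\le(\nu+1)\Phi$ at all these starts, and $e_i=O(1)$ on $[0,t^*]$.

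Thus no node can violate (22) at $t^*$, and (22) is proved.

**Step 5: lower bounds.** Let $\zeta_A$ and $\zeta_B$ be the maxima of $Z$ on $A$ and on $B$. The initial condition has
$$
R=2r+\rho(0)(\zeta_A+\zeta_B),\qquad x_{\rm mid}=\rho(0)(\zeta_A-\zeta_B)/2.
$$
Every large $R$ arises from some $r$, and $R/(2r)\to1$. By (22), $\ell^+=\rho(t_1)\zeta_A+o(\sqrt r)$ and $\ell^-=\rho(t_1)\zeta_B+o(\sqrt r)$. With $c_\theta=\sqrt{1+\theta}-\sqrt\theta$, equation (19) gives
$$
\begin{aligned}
T-R/2&=\big(c_\theta(\zeta_A+\zeta_B)+o(1)\big)\sqrt R,\\
x_i(T)-x_{\rm mid}&=\big(c_\theta(\zeta_A-\zeta_B)+o(1)\big)\sqrt R.
\end{aligned}
$$
For the first line of (14), choose a partition that attains $\Gamma$. For the second, Proposition 2 shows that $\Gamma_0$ is attained by a set $A$ whose complement is a single node, and then $\zeta_B=0$. Letting $\theta\to0$ completes the proof. ∎

*Proof of Proposition 3.* Fix a node $o$. On an undirected graph, hitting times satisfy the identity [9]
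$$
H(i,j)+H(j,o)+H(o,i)=H(j,i)+H(i,o)+H(o,j).
$$
Hence $\Psi_{ij}=H(i,j)+H(j,o)-H(o,j)$ is symmetric. Each column, and therefore each row, has range at most $H_{\max}$. After adding a constant, we have $0\le\Psi_{ij}\le2H_{\max}$. Moreover, $(\mathcal L\Psi)_{ij}=1$ for $i\ne j$.

Take $g>6\Delta_*$ and let $\psi(t)=\max_{i,j}(x_i-x_j-g\Psi_{ij})$, so that $\psi(0)\le R$. If $\psi>0$, a maximizing pair has $i\ne j$. Comparison with the neighbors of $i$ and of $j$ gives $a_i\le-g$ and $a_j\ge g$. By (P), almost everywhere on $\{\psi>0\}$ we have $\dot\psi\le0$, and $\dot\psi=-2$ if no node is stalled.

Stalls lie in the DoS intervals prolonged by $\Delta_*$. Their union has measure at most $\kappa+\eta\Delta_*+\phi t$ in $[0,t]$. Thus $\psi\le0$ from the stated time on, and the range is then at most $2gH_{\max}$. Let $g\downarrow6\Delta_*$. ∎

For ideal solutions the same argument works with every $g>0$, which recovers Theorem 1.

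*Proof of Theorem 5.* Let $r=R/2$, and take distinct non-adjacent nodes $i$ and $z$. Set $x_z(0)=-r$ and all other states to $r$. The attacker blocks the first attempt of $i$ with a pulse of length zero. After each pulse, it blocks the first attempt of $i$ made at least $\tau_f$ later. This signal is admissible.

The lag $x_i(t)-(r-t)$ is nondecreasing from zero. Let $\ell=x_i(r)$ be its value at time $r$. If $i$ makes no attempt in $(t',t'')\subset[0,r]$, then all values it has sampled before $t''$ are at least $r-t'$. By (ii), $x_i(t'')\ge r-t'$, so $t''-t'\le\ell$.

If there are $q$ pulses in $[0,r]$, it follows that $r\le(q+1)(\tau_f+\ell)$. By (i), $\ell\ge(q-1)\Delta$. Together these give
$$
\Delta r\le(\ell+2\Delta)(\ell+\tau_f),
$$
so $\ell\ge\sqrt{\Delta r}-\max\{2\Delta,\tau_f\}$.

Finally, $x_i(t)\ge\ell-|t-r|$ and $x_z(t)\le t-r$ for all $t$. Thus $x_i(t)-x_z(t)\ge\ell-2\max\{t-r,0\}$. For large $R$, this exceeds $\delta$ for all $t<r+(\ell-\delta)/2$. ∎

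*Proof of Theorem 6.* We use the following result of Sharifnassab, Tsitsiklis and Golestani [10].

> Let $F:\mathbb R^n\to\mathbb R$ be the maximum of finitely many affine functions. There is a constant $C_F$ with the following property. Suppose that $\tilde\xi(t)=\tilde\xi(0)+\int_0^t\zeta+p(t)$, where $\zeta$ is measurable, $\zeta(t)\in-\partial F(\tilde\xi(t))$, and $p$ is right-continuous with $p(0)=0$. Then the solution of $\dot\xi\in-\partial F(\xi)$ from $\tilde\xi(0)$ satisfies $\|\tilde\xi(t)-\xi(t)\|\le C_F\sup_{\tau\le t}\|p(\tau)\|$ for all $t\ge0$.

By time $\Phi$, every loop has had a success. Fix $t\ge\Phi$, and let $\hat t\le t$ be the last success of loop $k$. If $u_k(t)\ne0$, then $u_ky_k\ge0$ by the choice of the expiry time.

If $u_k(t)=0$, there are two cases. Either $|y_k(\hat t)|<\varepsilon$, or the control has expired during a stall, which requires $|y_k(\hat t)|/(2v_k)\le\Phi_k$. In both cases $|y_k(\hat t)|\le2v_k\Phi_k$ and $t-\hat t\le2\Phi_k$. Hence $|y_k(t)|\le4v_k\Phi_k$.

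Let $\xi=Q^{1/2}x$, so that $\dot\xi=Mu$ and $y=-M^\top\xi$. With $F(\xi)=\|M^\top\xi\|_1$, ideal solutions become solutions of $\dot\xi\in-\partial F(\xi)$. For each ternary vector $u$, consider the polyhedral cone
$$
\mathcal K(u)=\{\xi:\ u_ky_k\ge0\text{ if }u_k\ne0,\quad y_k=0\text{ if }u_k=0\}.
$$
By Hoffman's bound [12], the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. There are finitely many cones. The projection $\tilde\xi(t)$ of $\xi(t)$ onto $\mathcal K(u(t))$ therefore satisfies $\|\tilde\xi(t)-\xi(t)\|\le C$ for $t\ge\Phi$.

The function $\tilde\xi$ is right-continuous, and $Mu(t)\in-\partial F(\tilde\xi(t))$. Apply the cited result from time $\Phi$, with $\zeta=Mu$ and with $p$ equal to the increment of $\tilde\xi-\xi$. It shows that $\xi$ stays within $C$ of the subgradient trajectory from $\tilde\xi(\Phi)$. Speeds are bounded, so $\tilde\xi(\Phi)$ is within $C$ of $Q^{1/2}\bar x(\Phi)$. Since subgradient flows are nonexpansive, $|x(t)-\bar x(t)|_Q\le C$ for all $t$.

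Estimate (17) remains valid. Indeed, $u_ky_k\ge0$ during extensions, an extension at most doubles a hold, and a control chosen before $t_0$ expires within a further time $|y_k(t_0)|/v_k$. Since $D(x(\bar T))\le C$, (17) gives $T\le\bar T+C$. The reverse bound and the statement on $x_{\rm mid}$ follow as in the proof of Theorem 3. ∎

## IV. Numerical Example

We evaluate the bounds for the node-based protocol on a ring of five nodes with $\varepsilon=0.02$, so that $\Delta_i=0.0025$. Let $1/\tau_d=0.9$, $\tau_f=0.1$, $\eta=1$ and $\kappa=0.009$. These parameters admit a periodic jammer with period $0.1$ and a duty cycle of 90%. We have $\phi=0.925$. Since $\Phi$ is a multiple of $\Delta_i$, Proposition 1 gives $0.09\le\Phi\le0.155$.

The maxima in (13) are attained when $A$ has four nodes. Then $A^\circ$ consists of two adjacent nodes, and (12) reads $W^2/2=\Phi$. Hence
$$
\Gamma=\Gamma_0=\sqrt{2\Phi}\in[0.42,\,0.56].
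$$
The worst-case consensus time is at most $R/2+(0.56+o(1))\sqrt R$. A network slowed in proportion to the duty cycle would need about $5R$.

Theorem 2 gives a guarantee for finite $R$. Here $\alpha\le12.65$ and $\beta\le8.77$. On this ring $(x_i-x_j)^2\le\frac65\,x^\top Lx$, since the largest effective resistance is $6/5$. At time $R/2$ the range is therefore at most $2.76\sqrt R+9.7$. For $R=10^4$, less than 3% of the initial range remains under any admissible attack, whereas a proportional slowdown would leave 90%.

The simulation in [2] uses a complete graph, for which $\Gamma=0$, but it has $R\le1$. The factor of almost two reported there is consistent with Proposition 3. By Theorem 3, the factor tends to one as $R$ grows with the other parameters fixed.

## V. Conclusion

We have answered the question of [2] on the consensus time under DoS, for a fixed graph and a large initial range. Under the PoC condition, the attack has no first-order effect. Its worst-case effect on both the time and the consensus value is given by a square-root law with constants determined by (12). The first-order statement holds for all the relay networks without drift considered here, and the extended hold reduces their delay to a constant.

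The exact constants were obtained only for the node-based protocol over a shared medium, with exact measurements and no transmission delays. Two questions remain open: the corresponding constant for the edge-based protocol, and the transition between Proposition 3 and Theorem 4 when the graph grows together with $R$.

## References

[1] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Automatic Control*, vol. 60, 2015.

[2] D. Senejohnny, P. Tesi, and C. De Persis, "Self-triggered coordination over a shared network under Denial-of-Service," arXiv:1504.06810, 2015.

[3] C. De Persis and P. Frasca, "Robust self-triggered coordination with ternary controllers," *IEEE Trans. Automatic Control*, vol. 58, 2013. arXiv:1205.6917.

[4] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, 2006.

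[5] D. Senejohnny, P. Tesi, and C. De Persis, "A jamming-resilient algorithm for self-triggered network coordination," *IEEE Trans. Control of Network Systems*, vol. 5, 2018. arXiv:1603.02563.

[6] A. Cetinkaya, K. Kikuchi, T. Hayakawa, and H. Ishii, "Randomized transmission protocols for protection against jamming attacks in multi-agent consensus," *Automatica*, vol. 117, 2020. arXiv:1802.01281.

[7] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[8] M. G. Crandall, P. H. Rabinowitz, and L. Tartar, "On a Dirichlet problem with a singular nonlinearity," *Comm. Partial Differential Equations*, vol. 2, 1977.

[9] D. Coppersmith, P. Tetali, and P. Winkler, "Collisions among random walks on a graph," *SIAM J. Discrete Mathematics*, vol. 6, 1993.

[10] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani, "Sensitivity to cumulative perturbations for a class of piecewise constant hybrid systems," *IEEE Trans. Automatic Control*, vol. 65, 2020.

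[11] L. Schenato, "To zero or to hold control inputs with lossy links?" *IEEE Trans. Automatic Control*, vol. 54, 2009.

[12] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, vol. 49, 1952.
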